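# The Price of Bid-Obliviousness in Fair Division Among Strategic Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fair auctions of indivisible goods in which each agent's valuation is a private multiple of one public additive function. An auction is *bid oblivious* if it partitions the goods before seeing the bids and then assigns heavier bundles to higher bidders. Barman et al. (2019) gave such auctions with guarantees of $1/2$ for envy freeness up to one good (EF1), envy freeness up to any good (EFX), and the maximin share (MMS). We determine the best guarantee of a deterministic bid-oblivious auction for each of these notions.

Our main result is that every instance has one EF1 partition which earns at least $3/4$ of the optimal EF1 welfare for all bid profiles. The constant is tight, and a ratio of $3/4-\varepsilon$ is achievable in polynomial time for fixed $\varepsilon>0$. For MMS, one partition gives every agent $2/3$ of her share and always earns at least the optimal MMS welfare. This constant is also tight, and $2/3-\varepsilon$ is achievable in polynomial time. For EFX, with no limit on running time, the tight welfare ratio is $1/\sqrt2$.

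## 1 Introduction

A seller often has to form lots before learning what buyers will pay. For example, a publisher may package advertising slots in advance and later auction the packages. If the packages must be fair, the seller faces a trade-off. Fairness keeps their sizes close together, while welfare favors giving as much as possible to the high bidders, whose number is not yet known.

Barman, Ghalme, Jain, Kulkarni and Narang [4] formulated fair auctions in single-parameter environments. Agent $i$ values a set $S$ of goods at $v_iw(S)$, where $v_i$ is private and $w$ is public and additive. Their mechanisms are all bid oblivious: the partition depends only on $w$ and the number of agents. Hence the bundles can be published, and their fairness verified, before bidding starts.

They show that *every* EF1 partition earns half of the optimal EF1 welfare, and note the same for EFX. They also compute a $(1/2-\varepsilon)$-approximate MMS partition whose welfare is at least that of every MMS allocation.

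For an arbitrary EF1 partition, $1/2$ cannot be improved. With $n\ge3$ agents, take $n-1$ goods of weight $1$ and $2n$ goods of weight $1/n$. The heaviest round-robin bundle weighs $1+2/n$, while another EF1 partition has a bundle of weight $2$. However, the seller gets to choose the partition. This paper asks how much the *best* partition guarantees.

### 1.1 Additional Related Work

The bounds of [4] are the best earlier bid-oblivious guarantees that we know of. Aziz et al. [1] and Bu et al. [6] study the complexity of maximizing welfare under fairness constraints when valuations are known and heterogeneous. For identical additive valuations, Barman, Krishnamurthy and Vaish [5] bound the Nash welfare of every EF1 partition, and Yang et al. [12] refine that bound for small goods.

Goel and Meyerson [9] use approximate majorization to find one solution that is good for many objectives. They seek the most equal feasible vector, whereas we seek the most unequal fair one. We also use tools from scheduling: a rebalancing procedure of Gairing et al. [8], and the approximation schemes of Woeginger [11] and of Azar and Epstein [2].

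### 1.2 Our Contributions and Techniques

**(i) FA-EF1.** The optimal deterministic bid-oblivious ratio is $3/4$. We first find the largest weight that $k$ bundles of an EF1 partition can hold. It equals the weight of the $k$ heaviest goods plus the $k$-out-of-$n$ maximin share [3] of the other goods. This identity gives $n$ candidate partitions, and a threshold rule selects one. We show that if the selected candidate failed, bundles could be split in a way that lets the next candidate pass the threshold too.

**(ii) FA-MMS.** A deterministic bid-oblivious auction that always matches the optimal MMS welfare can guarantee $2/3$ of the maximin share, and no more. Our algorithm refines the bag filling of [4] by reserving small goods for the heaviest medium goods.

**(iii) FA-EFX.** Without computational restrictions, the optimal deterministic bid-oblivious ratio is $1/\sqrt2$.

We also show that randomization helps. The best ratio of a bid-oblivious lottery over EF1 partitions lies between $0.782$ and $6/7$. We do not determine it exactly.

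## 2 Preliminaries

There are $n\ge2$ agents and $m$ goods with weights $w_1\ge\dots\ge w_m>0$. Write $w(S)=\sum_{g\in S}w_g$, $W=w([m])$ and $A_k=w_1+\dots+w_k$. Unless stated otherwise, a *partition* divides all the goods into $n$ bundles, possibly empty. We assume $m>n$, since our existence results are immediate otherwise.

Let $T_k(\mathcal P)$ be the total weight of the $k$ heaviest bundles of $\mathcal P$. This sequence is concave in $k$, with $T_0=0$, $T_k\ge A_k$ and $T_n=W$. Following [4], $\mathcal P$ *$\beta$-majorizes* $\mathcal Q$ if $T_k(\mathcal P)\ge\beta\,T_k(\mathcal Q)$ for all $k$. When $\beta=1$, we say that $\mathcal P$ *majorizes* $\mathcal Q$.

### 2.1 Fairness Notions

Consider a partition whose lightest bundle has weight $s$.

1. It is **EF1** if every nonempty bundle weighs at most $s$ after its heaviest good is removed.
2. It is **EFX** if every nonempty bundle weighs at most $s$ after any one good is removed. In that case, a bundle with two or more goods weighs at most $2s$, and each of its goods weighs at most $s$.
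3. It is **$\alpha$-MMS** if $s\ge\alpha\mu$, where the *maximin share* $\mu$ is the largest value of $s$ over all partitions [7]. We write MMS for $1$-MMS.

The problems FA-EF1, FA-EFX and FA-MMS ask for an allocation $(S_1,\dots,S_n)$ of all the goods that maximizes the welfare $\sum_iv_iw(S_i)$ under the respective constraint.

### 2.2 Mechanism Design Terminology

Agents bid their parameters $v_i\ge0$ and have quasilinear utilities. A mechanism is dominant strategy incentive compatible (DSIC) if truthful bidding is always optimal.

The *sorted allocation* of a partition gives its $i$th heaviest bundle to the $i$th highest bidder, with ties broken by index. A *bid-oblivious mechanism* chooses a partition from $n$ and $w$ alone and returns its sorted allocation. It has *ratio* $\beta$ if its partition is always fair and, for every instance and every $v$, its welfare is at least $\beta$ times that of the best fair allocation.

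## 3 Main Results

**Theorem 1.** *Every instance has an EF1 partition that $3/4$-majorizes all EF1 partitions. Hence FA-EF1 has a deterministic bid-oblivious DSIC mechanism with ratio $3/4$. For each fixed $\varepsilon>0$, ratio $3/4-\varepsilon$ is achievable in polynomial time. No deterministic bid-oblivious mechanism has ratio above $3/4$.*

**Theorem 2.** *Every instance has a $2/3$-MMS partition that majorizes all MMS partitions. For each fixed $\varepsilon>0$, a polynomial-time bid-oblivious DSIC mechanism returns a $(2/3-\varepsilon)$-MMS allocation with welfare at least the optimum of FA-MMS. For each $\alpha\in(2/3,1]$, there is an instance in which no $\alpha$-MMS partition majorizes all MMS partitions.*

**Theorem 3.** *Every instance has an EFX partition that $1/\sqrt2$-majorizes all EFX partitions. Hence FA-EFX has a deterministic bid-oblivious DSIC mechanism with ratio $1/\sqrt2$. No deterministic bid-oblivious mechanism has a larger ratio.*

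The three impossibility statements are proved in the appendices and hold regardless of running time.

Theorem 3 makes no claim of efficiency. EFX partitions are the pure Nash equilibria of load balancing on $n$ identical machines, and it is NP-hard to approximate their largest makespan within a factor better than $2-2/(n+1)$ [8]. So no constant ratio above $1/2$ is achievable for FA-EFX in polynomial time unless P = NP.

## 4 Mechanism Design to Algorithm Design

We use the reduction of [4]. A sorted allocation is monotone in each bid, so Myerson's payments [10] make it DSIC. Its welfare is governed by majorization.

**Lemma 1.** *The sorted allocation of $\mathcal P$ earns at least $\beta$ times the welfare of every allocation of the bundles of $\mathcal Q$, for all $v$, if and only if $\mathcal P$ $\beta$-majorizes $\mathcal Q$.*

*Proof.* Let $v_1\ge\dots\ge v_n\ge v_{n+1}=0$. The best allocation of the bundles of $\mathcal Q$ is the sorted one, with welfare $\sum_k(v_k-v_{k+1})T_k(\mathcal Q)$. This proves sufficiency. For necessity, let $v$ consist of $k$ ones followed by zeros. ∎

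These zero-one vectors are limits of strictly decreasing positive vectors. Our impossibility results therefore hold for every deterministic mechanism whose allocation depends only on the ranking of the bids.

The next lemma is the rebalancing procedure of [8].

**Lemma 2.** *A partition of any set of goods can be made EFX in polynomial time without decreasing, for any $j$, the total weight of its $j$ lightest bundles.*

*Proof.* Process the goods from heaviest to lightest. Call $g$ *satisfied* if its bundle, without $g$, weighs at most the minimum bundle weight. If $g$ is unsatisfied, move it to a lightest bundle.

A move replaces two bundle weights by two intermediate weights with the same sum. So the total of the $j$ lightest bundles never decreases, and neither does the minimum. Each good $g$ is satisfied once processed. A later good joins the bundle of $g$ only when that bundle is lightest, and the later good is no heavier than $g$. Hence $g$ stays satisfied. ∎

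## 5 Proof of Theorem 1

This section proves existence. Appendix A gives the matching example and the polynomial-time algorithm.

For $j\in[n]$, let $L_j$ be the maximum total weight of the $j$ lightest bundles over all partitions of $\{j+1,\dots,m\}$ into $n$ bundles. Put $\ell_j=L_j/j$. Let $F_k$ be the maximum of $T_k$ over EF1 partitions of $[m]$.

Given an EFX partition $\mathcal R$ of $\{j+1,\dots,m\}$, define its *extension* as follows. Add the goods $1,\dots,j$ to the $j$ lightest bundles, one each, with heavier goods going to heavier bundles.

**Lemma 3.** *Suppose the $j$ lightest bundles of $\mathcal R$ weigh $L$ in total. Then its extension is EF1 and has $T_k\ge A_k+\min(k,j)L/j$ for all $k\in[n]$. Moreover, $F_k=A_k+L_k$ for all $k\in[n]$.*

*Proof.* Let $s$ and $z$ be the smallest and the $j$th smallest bundle weights of $\mathcal R$. By EFX, $z\le s+w_j$, so every bundle of the extension weighs at least $z$. Removing the added good from an extended bundle leaves at most $z$. Removing any good from another bundle leaves at most $s$. Thus the extension is EF1.

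For $k\le j$, the bundles containing goods $1,\dots,k$ weigh at least $A_k+kL/j$. For $k>j$, take the $j$ extended bundles and the $k-j$ heaviest bundles of $\mathcal R$. The latter weigh at least $w_{j+1}+\dots+w_k$, giving a total of at least $A_k+L$.

Together with Lemma 2, this yields $F_k\ge A_k+L_k$. Conversely, let $\mathcal Z$ be EF1. Its bundles are nonempty because $m>n$. Remove the heaviest good from each of its $k$ heaviest bundles, and let $K$ be the set removed. The $k$ remainders are now the lightest bundles, and they weigh $T_k(\mathcal Z)-w(K)$.

Replace the goods of $[k]\setminus K$, one for one, by those of $K\setminus[k]$. No bundle gains weight, and the total loss is $A_k-w(K)$. The result is a partition of $\{k+1,\dots,m\}$, so $L_k\ge T_k(\mathcal Z)-A_k$. ∎

Let $\mathcal R_j$ be an EFX partition attaining $L_j$, and let $\mathcal Q_j$ be its extension. The sequence $T_k=T_k(\mathcal Q_j)$ satisfies
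$$T_k\ge A_k+\min(k,j)\,\ell_j\qquad\text{for all }k\in[n].\tag{1}$$
Comparing with $F_k=A_k+k\ell_k$ gives $\ell_1\ge\dots\ge\ell_n$.

Scale the weights so that $\ell_1=1$. Then $F_k\le A_k+k$, and $\{2,\dots,m\}$ has a partition $\mathcal B$ in which every bundle weighs at least $1$. Define
$$d_i=\max(0,1-w_i),\qquad \Delta_k=\sum_{i\le k}d_i,\qquad G_k=A_k+\Delta_k=\sum_{i\le k}\max(w_i,1).$$
The sequences $d_i$ and $\Delta_k/k$ are nondecreasing, and $G_k\ge k$.

Let $h$ be the number of indices $i\le n$ with $w_i\ge1$. At least $n-h$ bundles of $\mathcal B$ avoid goods $1,\dots,h$, so $W\ge G_n$. Also, $G_k$ equals $A_k$ for $k\le h$ and is affine in $k$ on $[h,n]$. Hence every concave sequence with $T_0=0$, $T_k\ge A_k$ and $T_n\ge W$ satisfies
$$T_k\ge G_k\qquad\text{for all }k\in[n].\tag{2}$$

**The selection rule.** Put
$$t_i=\frac12+\frac{\Delta_i}{4i},$$
and let $j\in[n]$ be the largest index with $\ell_j\ge t_j$. Such an index exists because $\ell_1=1$. The next lemma, applied to $\mathcal Q_j$, proves the existence part of Theorem 1.

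**Lemma 4.** *For this $j$, every concave sequence $T_0=0,T_1,\dots,T_n$ satisfying (1) and $T_n\ge W$ has $T_k\ge\frac34F_k$ for all $k$.*

*Proof.* For $k\le j$ we have $\ell_j\ge t_k$, so
$$A_k+k\ell_j\ \ge\ \tfrac34A_k+\tfrac14G_k+\tfrac k2\ \ge\ \tfrac34(A_k+k)\ \ge\ \tfrac34F_k.\tag{3}$$

Suppose the lemma fails, and let $k>j$ be the least index with $T_k<\frac34F_k$. Write $\ell=\ell_k$ and $t=t_{j+1}=\frac12+\delta$, where $\delta\ge0$. The choice of $j$ and the monotonicity of $d_i$ give
$$\ell\le\ell_{j+1}<t,\qquad \Delta_k\ge4\delta k,\qquad d_i\ge4\delta\ \text{ for all }i>j.\tag{4}$$
We derive incompatible lower and upper bounds on $L_k$.

**Claim 1.** *We have $t<5/9$, $w_k>2/3$, $k>3j$ and $L_k>3jt+4\delta j$.*

*Proof.* Write $F_k=G_k+ky$. By (4), $y=\ell-\Delta_k/k<\frac12-3\delta$. By (2),
$$0\le T_k-G_k<\frac{3ky-G_k}{4}\le\frac{k(3y-1)}4\le ky\left(y-\tfrac14\right),$$
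where the last step is $(y-\frac12)^2\ge0$. Thus $y>1/3$. It follows that $\delta<1/18$ and $1/3<\ell<t<5/9$. With $\gamma=\frac14-3\delta\in(0,1)$, we also get
$$T_k-G_k<\gamma(F_k-G_k).\tag{5}$$

Put $p=T_k-T_{k-1}$ and $\pi=1-\gamma(1-\ell)<1$. We first show that
$$w_k\le1\quad\Longrightarrow\quad p>\pi.\tag{6}$$
Suppose $w_k\le1$, so that $G_n=G_k+n-k$. Concavity gives $T_k\ge W-(n-k)p$. The $n-k$ heaviest bundles of $\mathcal R_k$ each weigh at least $\ell$, so $F_k\le W-(n-k)\ell$. With $e=W-G_n\ge0$, these inequalities read
$$T_k-G_k\ge e+(n-k)(1-p),\qquad F_k-G_k\le e+(n-k)(1-\ell).$$
If $p\le\pi$, they contradict (5). This proves (6).

Since $k$ is least and $L_{k-1}\ge(k-1)\ell$, we have $p<\frac34(F_k-F_{k-1})\le\frac34(w_k+\ell)$. So either $w_k>1$ or, by (6),
$$w_k>\tfrac43\pi-\ell=1-\tfrac23\ell+4\delta(1-\ell)\ge\tfrac23-\tfrac23\delta+\tfrac{16}9\delta\ge\tfrac23.$$

Next we show that
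$$T_k\ge\tfrac34(A_j+j)+\sum_{i=j+1}^k\max(w_i,\pi).\tag{7}$$
Let $k'\in\{j,\dots,k\}$ be largest such that $w_i\ge\pi$ whenever $j<i\le k'$. By (1) and (3), $T_{k'}\ge\frac34(A_j+j)+A_{k'}-A_j$. If $k'<k$, then $w_k<1$. By (6) and concavity, every increment of $T$ from $k'$ to $k$ then exceeds $\pi$. This proves (7).

For $j<i\le k$, consider the quantity $\frac34(w_i+\ell)-\max(w_i,\pi)$. It does not decrease when $w_i$ is replaced by $\min(w_i,1)$, which is at most $1-4\delta$ by (4). Bounding the maximum below by the average, we obtain
$$\begin{aligned}\tfrac34(w_i+\ell)-\max(w_i,\pi)&\le\tfrac14(1-4\delta)+\tfrac34\ell-\tfrac12\pi\\&=\tfrac38(1-\ell)(1-4\delta)-(t-\ell)\\&\le\tfrac38(1-\ell)\rho,\end{aligned}$$
where $\rho=1-4\delta-4(t-\ell)$. The last step uses $\ell>1/3$.

Combining this with (7) and $T_k<\frac34(A_k+k\ell)$ gives $\frac34j(1-\ell)<\frac38(k-j)(1-\ell)\rho$. That is,
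$$2j<(k-j)\rho.$$
As $\rho\le1$, we get $k>3j$. Finally, $\rho=2\ell-2(t-\ell+3\delta)$, so
$$(k-j)\ell>j+(k-j)(t-\ell+3\delta)\ge j+j(t-\ell)+6\delta j.$$
Adding $j\ell$ gives $L_k>j+jt+6\delta j=3jt+4\delta j$. ∎

Call a good *large* if it weighs more than $2/3$. Call a bundle *plain* if it has no large good. Let $H$ be the number of large goods. By Claim 1, $H\ge k>3j$.

**Claim 2.** *We have $n-H\le2j-2$.*

*Proof.* Suppose not. Good $1$ is large, so every partition of $\{2,\dots,m\}$ has at least $n-H+1\ge2j$ plain bundles.

A plain bundle of weight at least $1$ splits into two parts, each of weight at least $1/3$. For one part, take a good of weight at least $1/3$ if there is one. Otherwise, collect goods until their weight first reaches $1/3$. In both cases this part weighs at most $2/3$.

If a bundle of $\mathcal B$ has two or more large goods, detach one of them. Split a plain bundle, add one part to the detached good, and add the other to the bundle it came from. Both new bundles weigh at least $1$, and the number of plain bundles drops. Repeating this, we may assume that each bundle of $\mathcal B$ has at most one large good.

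Match the $2j$ bundles containing goods $j+1,\dots,3j$ with $2j$ plain bundles, and split those plain bundles. Form the following sets.

- Each good $i\in\{j+1,\dots,3j\}$ forms a singleton, of weight above $2/3$.
- The rest of its bundle, which weighs at least $d_i\ge4\delta$, joins the heavier part of the matched plain bundle. This set weighs at least $\frac12+4\delta$.
- The $2j$ lighter parts are paired into $j$ sets, each of weight at least $2/3$.

Thus $4j$ bundles become $5j$ sets of weight at least $t$. With the untouched bundles and $\{1\}$, we have $n+j+1$ disjoint sets of weight at least $t$. At least $n$ of them avoid goods $1,\dots,j+1$. Hence $\ell_{j+1}\ge t$, contradicting (4). ∎

**Claim 3.** *We have $L_k<3jt+4\delta j$.*

*Proof.* The $n-k$ heaviest bundles of $\mathcal R_k$ weigh at least $A_n-A_k$, so $L_k\le W-A_n$. Therefore $L_k$ is at most the weight left after deleting any $n$ or fewer goods from $[m]$.

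We use $\mathcal R_{j+1}$ to choose these goods. Its minimum bundle weight $s$ satisfies $s\le\ell_{j+1}<t<2/3$. By EFX, its $H-j-1$ large goods are singletons.

Call its $j+1$ lightest bundles *light* and the others *heavy*. Let $q$ be the number of light bundles that are large singletons, and let $x$ be the number of heavy plain bundles. Counting heavy bundles gives $x=q+n-H$. Put $r=\min(q,x)$. By Claim 2, $x-r\le2j-2$.

Delete the following goods, at most $n$ in all:

- goods $1,\dots,j+1$;
- all $n-j-1-x$ heavy large singletons;
- $r$ light large singletons;
- one good from each of $x-r$ heavy plain bundles, where nonempty.

By EFX, each of these last $x-r$ bundles retains weight at most $s$. If $r>0$, each of the other $r$ heavy plain bundles is at least as heavy as a large singleton. It therefore has two or more goods, and so weighs at most $2s$. Since $L_{j+1}<(j+1)t$, we get
$$L_k<(j+1)t+(2j-2)s+r\left(2s-\tfrac23\right).$$

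If $r=0$, this is less than $3jt$. Otherwise $1\le r\le j+1$, and summing the weights of the light bundles gives
$$r\left(\tfrac23-s\right)\le L_{j+1}-(j+1)s<(j+1)(t-s).$$
Using $2s-\frac23=2(\frac23-s)+(4s-2)$, we conclude that
$$L_k<3jt+(3t-2)+(r-1)(4s-2)\le3jt+4\delta j.\qquad∎$$

Claims 1 and 3 contradict each other, which proves Lemma 4. ∎

## 6 Proof of Theorem 2

The algorithm takes an estimate $\lambda\in(0,\mu]$. Scale the weights so that $\lambda=1$. A good is *big* if it weighs at least $2/3$, *small* if it weighs at most $1/3$, and *medium* otherwise. Let $x_1\ge\dots\ge x_M$ be the medium weights, and suppose exactly $U$ of them exceed $1/2$.

**Algorithm.**

1. Make each big good a bag.
2. For $i=1,\dots,U$, form a bag by adding unused small goods to medium good $i$, one at a time, until the weight reaches $2/3$. If they do not suffice, undo this attempt and end the step.
3. Pair the remaining medium goods into bags, starting from the lightest.
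4. Take the unpaired medium good, if any, followed by the unused small goods. Fill bags in this order, closing each as soon as its weight reaches $2/3$.
5. Return the $n-1$ lightest bags, and one bundle containing all other goods.

Every bag weighs at least $2/3$. Bags from Steps 2 and 4 weigh less than $1$, because their last good is small.

**Lemma 5.** *For any $k$ disjoint sets of goods, each of weight at least $1$, the algorithm forms $k$ bags whose total weight is at most that of the sets.*

*Proof.* Match each set containing a big good with the bag of one such good. It remains to treat $k$ sets without big goods, using only bags from Steps 2–4. Let $c$ be the number of bags formed in Step 2.

**Case 1: $c=U$.** Every bag from Steps 2–4 weighs at most $1$, and the unbagged goods weigh less than $2/3$. The medium and small goods weigh at least $k$ in total. So there are at least $k$ such bags, and any $k$ of them suffice.

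**Case 2: $c<U$.** Let $\sigma$ be the total weight of the small goods. Bag $i$ of Step 2 uses less than $1-x_i$ of this weight, and less than $\frac23-x_{c+1}$ remains after that step. Let $n_0$, $n_1$ and $n_2$ count the given sets with zero, one, and at least two medium goods. Then
$$n_0+\sum_{i=1}^{n_1}(1-x_i)\ \le\ \sigma\ <\ \sum_{i=1}^{c+1}(1-x_i).$$
Hence $n_1\le c$. Since $x_{c+1}>1/2$, we also get $n_0<(c+1-n_1)/2$, and so $c\ge n_1+2n_0$.

If $c\ge k$, use $k$ bags from Step 2. Otherwise $0<k-c\le n_2$, and
$$M-c\ge n_1+2n_2-c=2k-(n_1+2n_0)-c\ge2(k-c).$$
So Step 3 forms at least $k-c$ pairs. The first $k-c$ of them contain the $2(k-c)$ lightest medium goods. They therefore weigh no more than any $k-c$ of the sets with at least two medium goods. The remaining $c$ sets weigh at least as much as the $c$ bags of Step 2. ∎

Let $\mathcal O$ be any MMS partition. Applying Lemma 5 to all its bundles shows that there are at least $n$ bags. Thus the output $\mathcal P$ is well defined, and each of its bundles weighs at least $2\lambda/3$.

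For $k<n$, apply Lemma 5 to the $k$ lightest bundles of $\mathcal O$. The $k$ lightest bundles of $\mathcal P$ weigh no more than these, so $T_{n-k}(\mathcal P)\ge T_{n-k}(\mathcal O)$. Hence $\mathcal P$ majorizes $\mathcal O$.

Taking $\lambda=\mu$ proves existence. For fixed $\varepsilon$, Woeginger's scheme [11] computes $\lambda\in[(1-\varepsilon)\mu,\mu]$ in polynomial time, which gives the mechanism. Appendix B proves tightness. ∎

## 7 Proof of Theorem 3

Suppose $h$ goods weigh more than $\mu$. Then $h<n$, and these goods are singletons in every EFX partition. Remove them, and consider partitions of the other goods into $n'=n-h$ bundles.

Every such partition has minimum weight at most $\mu$, by the definition of $\mu$. So it is EFX exactly when it is EFX with the singletons restored. Restoring the same singletons to two partitions also preserves $\beta$-majorization for $\beta\le1$. It therefore suffices to treat the reduced instance.

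The remaining goods weigh at least $n'\mu$, since at least $n'$ bundles of an MMS partition avoid the removed goods. In the reduced instance, every bundle of an EFX partition weighs at most $2\mu$. Hence every EFX partition satisfies
$$\mu\le T_k/k\le2\mu\qquad\text{for all }k\le n'.$$

Let $f_k$ be the maximum of $T_k/k$ over EFX partitions. If all $f_k$ are below $\sqrt2\,\mu$, any EFX partition suffices. Otherwise, let $j$ be the largest index with $f_j\ge\sqrt2\,\mu$, and let $\mathcal P$ attain $f_j$.

- For $k\le j$, we have $T_k(\mathcal P)/k\ge f_j\ge\sqrt2\,\mu\ge f_k/\sqrt2$.
- For $k>j$, we have $T_k(\mathcal P)/k\ge\mu>f_k/\sqrt2$.

This proves existence. Appendix C proves tightness. ∎

## 8 Conclusion and Future Work

For a public additive function, the optimal guarantees of deterministic bid-oblivious auctions are $3/4$ of the welfare under EF1, $1/\sqrt2$ of the welfare under EFX, and $2/3$ of the maximin share with no loss against the optimal MMS welfare. The exact ratio for lotteries over EF1 partitions remains open. So does the question of whether a partition with ratio exactly $3/4$ can be found in polynomial time.

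## A EF1 Supplements

### A.1 Tightness of $3/4$

For $r\ge2$, take $n=2r$ agents, $r+1$ goods of weight $2$, and $2r$ goods of weight $1$. Listing bundles by the weights of their goods, the following partitions are EF1.

- One bundle $\{2,2\}$, $r-1$ bundles $\{2\}$, and $r$ bundles $\{1,1\}$. Here $T_1=4$.
- $r+1$ bundles $\{2,1\}$ and $r-1$ bundles $\{1\}$. Here $T_{r+1}=3r+3$.

Now take any EF1 partition. If some bundle weighs at most $1$, then $T_1\le3$. Otherwise every bundle weighs at least $2$, and $T_{r+1}\le(4r+2)-2(r-1)=2r+4$. For $r=7$, the ratio is at most $3/4$ in the first case and at most $18/24=3/4$ in the second.

### A.2 A Polynomial-Time Implementation

Azar and Epstein [2] give a polynomial-time approximation scheme for maximizing the minimum load on related machines. Using positive targets as machine speeds, it has the following consequence. If some partition meets given nonnegative targets for its bundle weights, then a partition meeting $1-\varepsilon$ times every target can be found in polynomial time for fixed $\varepsilon$.

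For the analysis, keep the scale $\ell_1=1$. Use [11] on goods $2,\dots,m$ to find $\lambda\in[1/2,1]$. For each $j\in[n]$, do the following.

1. Enumerate the $n^{O(1/\varepsilon)}$ multisets of $n$ targets that are multiples of $\varepsilon\lambda$ in $[0,2\lambda]$.
2. Run the scheme on goods $j+1,\dots,m$ for each multiset. Keep the output whose $j$ lightest bundles weigh the most.
3. Apply Lemma 2, and let $\widehat{\mathcal Q}_j$ be the extension of the result.

Each of the $j$ lightest bundles of $\mathcal R_j$ weighs at most $1$. Indeed, the heaviest of them receives good $1$ in $\mathcal Q_j$, and $F_1=w_1+1$. One enumerated multiset is obtained by capping the bundle weights of $\mathcal R_j$ at $1$ and rounding down. So the $j$ lightest bundles that we keep weigh at least $(1-\varepsilon)(L_j-\varepsilon j)\ge L_j-2\varepsilon j$.

By Lemma 3, $\widehat{\mathcal Q}_j$ is EF1 and satisfies (1) up to an additive error of $2\varepsilon k$. By (2), $T_k(\widehat{\mathcal Q}_j)\ge k$. Hence the sequence $(1+2\varepsilon)T_k(\widehat{\mathcal Q}_j)$ satisfies (1) exactly. In particular,
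$$\widehat F_k:=T_k(\widehat{\mathcal Q}_k)\in\left[F_k/(1+2\varepsilon),\,F_k\right].$$

Return the candidate that maximizes $\min_kT_k(\widehat{\mathcal Q}_j)/\widehat F_k$. By Lemma 4, this maximum is at least $\frac34(1+2\varepsilon)^{-1}$. The returned partition therefore has ratio at least $\frac34(1+2\varepsilon)^{-2}\ge\frac34-3\varepsilon$. Rescaling $\varepsilon$ completes the proof of Theorem 1.

### A.3 Lotteries

**Proposition 1.** *Let $\beta\approx0.7822$ solve $\beta\ln\frac{\beta}{1-\beta}=1$. Every instance has a lottery over EF1 partitions with $\mathbb E[T_k]\ge\beta F_k$ for all $k$. No constant above $6/7$ has this property.*

By the proof of Lemma 1, these are also bounds on the ratio in expected welfare.

*Proof.* In the notation of Section 5, write $F_k=G_k+ky_k$. The numbers $y_k=\ell_k-\Delta_k/k$ are nonincreasing and at most $1$. By (1), $T_k(\mathcal Q_j)\ge G_k+ky_j$ for $k\le j$.

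Draw $x$ from $[x_0,1]$ with density $\beta/x$, where $x_0=(1-\beta)/\beta$. Return $\mathcal Q_j$ for the largest $j$ with $y_j\ge x$, or $\mathcal Q_1$ if there is none. We always have $T_k\ge G_k$, and $T_k\ge G_k+kx$ when $x\le y_k$. Since $G_k\ge k$,
$$\mathbb E[T_k]\ge G_k+\beta k(y_k-x_0)=G_k-(1-\beta)k+\beta ky_k\ge\beta F_k.$$

For the upper bound, use the instance of Appendix A.1. Let $\theta$ be the probability that some bundle weighs at most $1$. The ratio is at most
$$\min\left\{1-\frac\theta4,\ \ \theta+(1-\theta)\frac{2r+4}{3r+3}\right\}.$$
The maximum of this expression over $\theta$ tends to $6/7$ as $r\to\infty$. ∎

## B MMS Supplements

Fix $\alpha\in(2/3,1]$ and choose $x$ with $2<x<3\alpha$. Take five agents and goods of weights $6,3,3,x,x,1,1,1$. Consider the partitions
$$\mathcal O=(\{3\},\{3\},\{1,1,1\},\{x,x\},\{6\}),\qquad\mathcal O'=(\{3\},\{3\},\{x,1\},\{x,1\},\{6,1\}).$$
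Every partition has two bundles with at most one good each, so $\mu\le3$. Thus $\mu=3$, and both partitions are MMS.

Every set of weight below $3$ weighs at most $x<3\alpha$. So all bundles of an $\alpha$-MMS partition $\mathcal P$ weigh at least $3$.

If $\mathcal P$ majorizes $\mathcal O$, its three lightest bundles weigh exactly $3$ each. They must be $\{3\}$, $\{3\}$ and $\{1,1,1\}$. The other two must then be $\{x,x\}$ and $\{6\}$. Hence $T_1(\mathcal P)=6<7=T_1(\mathcal O')$, and $\mathcal P$ does not majorize $\mathcal O'$. This completes the proof of Theorem 2.

## C EFX Supplements

Let $q\ge24$ be an integer and put $a=\lceil q/\sqrt2\rceil$, so that $a\le3q/4$. Take $n=4q$ agents. There are two goods of weight $q$, $2q$ goods of weight $a$, and enough unit goods to make $W=(n+1)q$. The following partitions are EFX.

- One bundle is $\{q,q\}$. Every other bundle has at most one good of weight $a$ and is filled with unit goods to weight exactly $q$. Here $T_1=2q$.
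- Two bundles are $\{q\}$, and $q$ bundles are $\{a,a\}$. The $(4q-1)q-2qa$ unit goods are spread as evenly as possible over the other $3q-2$ bundles, whose weights then lie in $[a,q]$. Here $T_q=2aq$.

Now take any EFX partition, with minimum weight $s$. If $s\ge q$, then $T_q\le W-(n-q)q=q(q+1)$.

If $s<q$, the goods of weight $q$ are singletons. A bundle containing a unit good weighs at most $s+1\le q$. Any other bundle has at most two goods of weight $a$, because $2a>s$. Hence $T_1\le2a$.

The ratio is therefore at most $\max\{(q+1)/(2a),\,a/q\}$, which tends to $1/\sqrt2$ as $q\to\infty$. This completes the proof of Theorem 3.
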